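# Sampled Matching Pursuit Attains Minimax Rates That Kernel Matching Pursuit Misses

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how fast matching pursuit learns in regression with a bounded kernel, a bounded regression function and sub-Gaussian noise. Consider all problems with eigenvalue decay $j^{-b}$, $b>1$, and source exponent $0<\theta\le1$. We show that the worst-case risk of optimally stopped kernel matching pursuit on $m$ examples is $m^{-\theta/(\theta+1)}$, up to a logarithm. This is never the minimax rate. We then change the selection step, and draw each basis function with probability proportional to a power of its correlation with the residual. With power two, clipping and validation, the algorithm attains the minimax rate $m^{-2\theta b/(2\theta b+1)}$ with no logarithm, and uses the smallest possible order of basis functions. For a fixed distribution of centres and any $1<p\le\infty$, the conjugate power learns the image of the $L^p$ ball under the kernel at rate $m^{-2\alpha/(2\alpha+1)}$, whenever the uniform entropy numbers of this class are $O(k^{-\alpha})$ with $\alpha>1/2$. Both results follow from one inequality, which dominates the law of the selected basis by a determinantal measure that does not depend on the outputs.

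**Index Terms**—Entropy numbers, kernel methods, matching pursuit, minimax rates, PAC-Bayesian bounds, sparsity, volume sampling.

## I. INTRODUCTION

Matching pursuit [2] builds a sparse approximation one basis function at a time. Kernel matching pursuit (KMP) [3] applies it to regression, with kernel functions centred on the training inputs. Hussain, Shawe-Taylor, Hardoon and Dhanjal [1] showed that sparsity alone controls the generalization of KMP, at a cost of order $k\ln m/m$ for $k$ basis functions. They suggested that a PAC-Bayesian argument might lower this cost.

Such a bound is useful only if a small $k$ fits the data. It leaves open whether a greedy method, regularized by sparsity alone, learns as fast as the best dense method. We answer this question in three parts.

First we show that KMP does not (Theorem 1). On the standard classes of kernel regression problems, its worst-case exponent is $\theta/(\theta+1)$, however fast the eigenvalues decay. No stopping rule improves this exponent. Removing the normalization from the selection rule does not make the algorithm optimal either.

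Next we replace maximization by sampling (Algorithm 1). The probability of a sequence of choices then factors into a determinant and a product that is controlled by a telescoping sum. The resulting inequality has two uses. Integrating it shows that the training error falls quickly (Theorem 2). Read as a comparison with a prior, it shows that choosing $k$ basis functions costs $O(k/m)$ for a fixed power, with no factor $\ln m$ (Theorem 3). The algorithm is therefore minimax optimal on the same classes, without knowing $\theta$ or $b$ (Corollary 1).

Finally we treat functions $\int g(\omega)\kappa(\cdot,\omega)\,d\mu(\omega)$ with $g\in L^p(\mu)$, where $\mu$ is a fixed distribution of centres. For $p<2$ these classes include spatially inhomogeneous functions, for which it pays to let the outputs choose the basis. We bound the determinants by entropy numbers, for every bounded kernel and every $1<p\le\infty$ (Theorem 4). Under a polynomial uniform entropy condition, sampled matching pursuit learns at the rate that the entropy dictates (Corollary 2).

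## II. RELATED WORK

Barron, Cohen, Dahmen and DeVore [4] proved oracle inequalities for greedy regression with general dictionaries. Their rates are at best $(\ln m/m)^{1/2}$. The upper bound in Theorem 1 adapts their argument. Siegel and Xu [5] and Li and Siegel [6] showed that the orthogonal greedy algorithm approximates the convex hull of a dictionary at the rate of its entropy numbers; see also [7] for kernel quadrature. That is the case $p=1$. We take from [6] the idea of relating greedy progress to volumes. We know of no corresponding result for general dictionaries and all $p>1$.

Caponnetto and De Vito [8] obtained the minimax rate for kernel ridge regression when $\theta\ge1/2$. For smaller $\theta$, the analysis of [9] needs $2\theta+1/b>1$ or a sup-norm embedding condition. We need neither, but we clip our predictions. Nyström ridge regression with leverage score sampling attains the rate for $1/2\le\theta\le1$, with a logarithmic factor more centres than we use [10]. Volume sampling has approximation guarantees comparable to our case $p=2$ [11]. These methods choose their centres without looking at the outputs.

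Random selection is not new. It was used for matching pursuit, with exponential weights, in [12], and for the Kaczmarz method, with powers of the residual, in [13]. Deshpande and Vempala [14] compared adaptive sampling of columns with volume sampling; see [15] for kernel matrices. Our Claim 2 is a comparison of this kind for a rule driven by the outputs.

Priors that depend symmetrically on a double sample are developed in [16]. Lemma 1 combines Gaussian smoothing, as in [17], with the block argument of [18].

## III. GENERALIZATION ERROR ANALYSIS

### A. Preliminaries

Let $(x_i,y_i)_{i=1}^m$, $m\ge2$, be i.i.d., with $x_i\sim P$ and $y_i=f^*(x_i)+\xi_i$. Throughout we assume, for some $B,\sigma>0$, that
$$|f^*|\le B,\qquad \mathbb E[e^{s\xi_i}\mid x_i]\le e^{s^2\sigma^2/2}\quad(s\in\mathbb R).$$
The bound $B$ is known, and $f^B$ denotes $f$ clipped to $[-B,B]$. We write $\|\cdot\|_P$ for the norm of $L^2(P)$ and $\langle u,v\rangle_m=\frac1m\sum_{i\le m}u_iv_i$, identifying a function with its training values. The *risk* of $f$ is $\|f-f^*\|_P^2$. The letter $C$ denotes absolute constants, and we make the usual measurability assumptions.

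*Definition 1 (Centres):* Let $\kappa:\mathcal X\times\Omega\to[-1,1]$, and call $a_\omega=\kappa(\cdot,\omega)$ the basis function with centre $\omega$. For a probability measure $\mu$ on $\Omega$, put $Ag=\int g(\omega)a_\omega\,d\mu(\omega)$. We speak of *training centres* when $\Omega=\mathcal X$ and $\mu$ is the empirical measure of $x_1,\dots,x_m$. We speak of *fixed centres* when $\mu$ does not depend on the data.

Let $1<p\le\infty$ and $1/p+1/q=1$. The norms $\|\cdot\|_p$ and $\|\cdot\|_q$ refer to $\mu$. For $\lambda>0$ put
$$\mathcal K_\lambda(f)=\min_g\left\{\|f-Ag\|_m^2+\lambda^2\|g\|_p^2\right\}.$$

*Definition 2 (Standard classes):* A *standard kernel* is positive semidefinite, satisfies $\kappa(x,x)\le1$, and has a separable reproducing kernel Hilbert space $H$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of its integral operator $T$ on $L^2(P)$. For $0<\theta\le1$ and $b>1$, the class $\mathcal P(\theta,b)$ consists of all problems with a standard kernel, $B=\sigma=1$, $s_j\le j^{-b}$, and $f^*=T^\theta g$ for some $\|g\|_P\le1$.

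The following familiar construction supplies the benchmark.

*Claim 1:* Over $\mathcal P(\theta,b)$, every estimator has worst-case expected risk $\Omega(m^{-2\theta b/(2\theta b+1)})$. A kernel expansion, clipped or not, that attains this rate needs $\Omega(m^{1/(2\theta b+1)})$ terms in expectation in the worst case.

*Proof:* Let $P$ be uniform on $n$ points and $\kappa(x,x')=n^{1-b}\mathbb 1(x=x')$. All eigenvalues equal $n^{-b}$, so every $f^*$ with values $\pm n^{-\theta b}$ is allowed. Take Gaussian noise and $n=\lceil m^{1/(2\theta b+1)}\rceil$. Changing one sign changes the law of the sample by Kullback–Leibler divergence at most 2, and Assouad's lemma [19] gives the first statement. For the second take $n=2k$. An expansion with $t$ terms vanishes on at least $n-t$ points. If $\mathbb Et\le k$, its expected risk is therefore at least $\frac12(2k)^{-2\theta b}$. ∎

Let $x_{m+1},\dots,x_{2m}$ be an independent ghost sample from $P$. The *pool* is the multiset of all $2m$ inputs. Given the pool, their order is uniformly random. The next lemma, proved in Appendix A, takes the place of the VC bound.

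*Lemma 1:* Condition on the pool, and fix a linear space $V$ of functions with dimension at most $d$, $d\ge1$. Then
$$W(V)=\sup_{h\in V}\Big\{\frac1{10}\sum_{i>m}\min(h(x_i)^2,1)-\sum_{i\le m}h(x_i)^2\Big\}$$
satisfies $W(V)\ge0$ and $\mathbb Ee^{W(V)}\le(4e)^d$.

We apply it as follows. Let $g$ depend only on the training inputs, and put $\beta=\|f^*-Ag\|_m$. For a tuple $\boldsymbol\omega$ of $t\ge0$ centres, let $f_{\boldsymbol\omega}$ be the least squares fit to $\mathbf y$ in the span of $a_{\omega_1},\dots,a_{\omega_t}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of these functions, $f^*$ and $Ag$. Define
$$\Delta=\|\mathbf y-f_{\boldsymbol\omega}\|_m^2-\|\mathbf y-Ag\|_m^2,\qquad N=\|\Pi\boldsymbol\xi\|_m,$$
$$U=\frac{mN^2}{8\sigma^2},\qquad W=W\big(\operatorname{span}\{f^*,a_{\omega_1},\dots,a_{\omega_t}\}\big).$$

*Lemma 2:* For every tuple, $\Delta\ge-(\beta+N)^2$ and
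$$\frac1m\sum_{i>m}(f^B_{\boldsymbol\omega}-f^*)(x_i)^2\le C\Big[\beta^2+\Delta_++\frac{\sigma^2U+B^2W}{m}\Big].\tag{1}$$
Given the pool, each fixed tuple satisfies
$$\mathbb Ee^{2U+W}\le22\,(15.4)^t.\tag{2}$$

*Proof:* Replacing $\mathbf y$ by $\Pi\mathbf y=f^*+\Pi\boldsymbol\xi$ does not change $\Delta$, and $\|\Pi\mathbf y-Ag\|_m\le\beta+N$. This gives the lower bound on $\Delta$, and also
$$\|f_{\boldsymbol\omega}-f^*\|_m\le2N+\beta+\sqrt{\Delta_+}.$$
Take $h=(f_{\boldsymbol\omega}-f^*)/(2B)$ in the definition of $W$. Since $(f^B_{\boldsymbol\omega}-f^*)^2\le4B^2\min(h^2,1)$, the left side of (1) is at most $10\|f_{\boldsymbol\omega}-f^*\|_m^2+40B^2W/m$. This proves (1).

Now condition on all the inputs, and let $\mathbf z$ be an independent standard Gaussian vector. With Euclidean norms,
$$\mathbb Ee^{2U}=\mathbb E\exp\Big(\frac{\boldsymbol\xi'\Pi\mathbf z}{\sqrt2\,\sigma}\Big)\le\mathbb Ee^{|\Pi\mathbf z|^2/4}\le2^{(t+2)/2}.$$
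As $W$ depends only on the inputs, Lemma 1 with $d=t+1$ gives (2). ∎

For a standard kernel, define the approximation error
$$\mathcal A(\lambda)=\inf_{h\in H,\ g\in L^2(P)}\Big\{\|f^*-h-Tg\|_P^2+\lambda\|h\|_H^2+\Big(\lambda^2+\frac\lambda m\Big)\|g\|_P^2\Big\}.$$
The choice $g=0$ shows that it is at most the regularized approximation error of ridge regression.

*Lemma 3:* For a standard kernel, training centres and $p=2$, we have $\mathbb E\mathcal K_\lambda(f^*)\le4\mathcal A(\lambda)$. On $\mathcal P(\theta,b)$ we have $\mathcal A(\lambda)\le3\lambda^{2\theta}$ if $\theta\le1/2$ or $\lambda\ge1/m$.

*Proof:* Here $A$ is positive semidefinite on $L^2(\mu)$. If it has eigenvalues $\hat s_j$ and $f$ has coordinates $f_j$ in its eigenbasis, then
$$\mathcal K_\lambda(f)=\sum_j\frac{\lambda^2f_j^2}{\hat s_j^2+\lambda^2}.$$
So $\sqrt{\mathcal K_\lambda}$ is a seminorm, with $\mathcal K_\lambda(f)\le\|f\|_m^2$ and $\mathcal K_\lambda(Ag)\le\lambda^2\|g\|_m^2$. For $h\in H$ we have $\sum_jh_j^2/\hat s_j\le\|h\|_H^2$, with $0/0=0$, and hence $\mathcal K_\lambda(h)\le\lambda\|h\|_H^2$. Apply these bounds to the four terms of
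$$f^*=(f^*-h-Tg)+h+(Tg-Ag)+Ag.$$
The function $Ag$ is an average of $m$ independent elements of $H$ with mean $Tg$, so $\mathbb E\|Tg-Ag\|_H^2\le\|g\|_P^2/m$. The first statement follows.

For the second, keep the components of $f^*$ with $s_j\ge\lambda$. The remainder has squared norm at most $\lambda^{2\theta}$. The part kept equals $Tg$ with $\|g\|_P^2\le\lambda^{2\theta-2}$. If $\theta\le1/2$, it also has squared $H$-norm at most $\lambda^{2\theta-1}$. ∎

We need one more standard inequality. Let $\mathbf r_t=\mathbf y-f_t$ be a least squares residual, and put $\Delta_t=\|\mathbf r_t\|_m^2-\|\mathbf y-Ag\|_m^2$ and $c_t(\omega)=\langle\mathbf r_t,a_\omega\rangle_m$. Since $\langle\mathbf r_t,\mathbf y\rangle_m=\|\mathbf r_t\|_m^2$, Hölder's inequality gives
$$\|g\|_p\|c_t\|_q\ge\langle\mathbf r_t,Ag\rangle_m=\|\mathbf r_t\|_m^2-\langle\mathbf r_t,\mathbf y-Ag\rangle_m\ge\Delta_t/2.\tag{3}$$

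### B. Kernel Matching Pursuit

KMP starts from $f_0=0$, repeatedly adds the training centre of largest score, and refits by least squares. With *backfitting* the score is $|c_t(\omega)|/\|a_\omega\|_m$. With *prefitting*, the version studied in [1], the denominator is the distance from $a_\omega$ to the current span.

*Theorem 1:* Fix $0<\theta\le1$ and $b>1$. There is $c>0$ such that the following hold.

(a) For either version of KMP and $k=\lceil(m/\ln m)^{1/(\theta+1)}\rceil$, the expected risk of $f_k^B$ is at most $C(\ln m/m)^{\theta/(\theta+1)}$ throughout $\mathcal P(\theta,b)$.

(b) For every large $m$ there is a problem in $\mathcal P(\theta,b)$ on which, with probability at least $3/4$, every iterate of either version, clipped or not, has risk at least $c\,m^{-\theta/(\theta+1)}$.

(c) For the unnormalized score $|c_t(\omega)|$, statement (b) holds in $\mathcal P(1,b)$ with the bound $c\,m^{-(b+1)/(b+2)}$.

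The exponents in (b) and (c) are strictly smaller than the corresponding exponents in Claim 1.

*Proof:* (a) Take $p=2$ and $\lambda=k^{-1/2}\ge1/m$, and let $g$ attain $\mathcal K_\lambda(f^*)$. Since $\|a_\omega\|_m\le1$, each step lowers $\Delta_t$ by at least $\max c_t^2$. By (3), this is at least $\Delta_t^2/(4\|g\|_2^2)$ while $\Delta_t>0$. Hence $\Delta_k\le4\|g\|_2^2/k$, and $\beta^2+(\Delta_k)_+\le4\mathcal K_\lambda(f^*)$.

The pool has at most $(2m)^k$ tuples of length $k$. By (2), the maximum of $U+W$ over them has expectation at most $Ck\ln m$. Taking expectations in (1) and using Lemma 3 bounds the expected risk by $C(k^{-\theta}+k\ln m/m)$.

(b) Let $\mathcal X$ consist of two signal points $\pm1$ and $n$ further points, called decoys. Each decoy has probability $\pi$, where $n\pi\le1/2$. The signal points share the remaining mass $w=1-n\pi$ equally. Put
$$\kappa(s,s')=\kappa_0+\lambda ss'\quad(s,s'=\pm1),\qquad\kappa(j,j)=\delta\quad(j\text{ a decoy}),$$
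and let $\kappa$ vanish elsewhere. Let $\phi(\pm1)=\pm1$, and $\phi=0$ on the decoys. The eigenvalues are $w\kappa_0$, $w\lambda$ with eigenfunction $\phi$, and $\pi\delta$ with multiplicity $n$. The target $f^*=\frac12\lambda^\theta\phi$ satisfies the source condition. The noise is standard Gaussian.

In both (b) and (c), $n$ and $m\pi$ will grow as positive powers of $m$. Let $m_j$ count the examples at decoy $j$, and let $z_j$ be the sum of their outputs divided by $\sqrt{m_j}$. With probability tending to one, all $m_j$ lie in $[m\pi/2,2m\pi]$, and at least $c_1n$ decoys have $|z_j|\ge5$, where $c_1>0$ is absolute. Call these decoys *loud*.

The basis function of a decoy is orthogonal to all others. Once it is chosen, the fit there is $z_j/\sqrt{m_j}$ at all later steps. For a loud decoy this adds at least $1/(2m)$ to the risk, even after clipping. On the other hand, the fit vanishes on the signal points until one of them is chosen. So if every loud decoy is chosen before any signal point, every iterate has risk at least
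$$\min\{\lambda^{2\theta}/8,\ c_1n/(2m)\}.\tag{4}$$

Now take
$$\kappa_0=\tfrac12,\qquad\lambda=m^{-1/(2\theta+2)},\qquad n=\lceil m^{1/(\theta+1)}\rceil,\qquad\pi=\frac1{2n},\qquad\delta=(n+2)^{-b}.$$
For large $m$ the problem lies in $\mathcal P(\theta,b)$. Until a signal point is chosen, orthogonality makes the two scores of each unchosen centre equal and constant.

Multiply all scores by $\sqrt m$. Decoy $j$ then has score $|z_j|$. Let $m_\pm$ count the signal examples. A signal basis function has Euclidean norm at least $\frac14\sqrt{m_++m_-}$, so its score is at most
$$|Z|+2\lambda^{1+\theta}\sqrt m+\lambda^\theta\frac{|m_+-m_-|}{\sqrt{m_++m_-}}=|Z|+2+o_P(1),$$
with $Z$ standard Gaussian. With probability at least $0.9-o(1)$, both signal scores are below 5. Then (4) applies and proves (b).

(c) In the same construction take $\theta=1$ and
$$\kappa_0=0,\qquad\delta=1,\qquad n=\lceil m^{1/(b+2)}\rceil,\qquad\pi=(n+1)^{-b},\qquad\lambda^2=\sqrt{\pi/m}.$$
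For large $m$ the problem lies in $\mathcal P(1,b)$. Multiply all scores by $m$. A loud decoy has score at least $5\sqrt{m\pi/2}$. A signal point has score at most
$$\tfrac12\lambda^2m+O_P(\lambda\sqrt m)=(\tfrac12+o_P(1))\sqrt{m\pi}.$$
So (4) applies, and both of its terms have order $m^{-(b+1)/(b+2)}$. ∎

### C. Sampled Matching Pursuit

The maximum ignores how many centres carry a given correlation. The following algorithm takes this into account.

---

**Algorithm 1:** Sampled matching pursuit

---

**Input:** training sample, measure $\mu$, power $q\ge1$, independent validation sample of size $m$.

1: set $f_0=0$ and $\mathbf r_0=\mathbf y$

2: **for** $t=0$ to $m-1$ **do**

3: compute $c_t(\omega)=\langle\mathbf r_t,a_\omega\rangle_m$; if $\|c_t\|_q=0$, set all later iterates to $f_t$ and leave the loop

4: draw $\omega_{t+1}$ from the density $|c_t|^q/\|c_t\|_q^q$ with respect to $\mu$

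5: let $f_{t+1}$ be the least squares fit on $a_{\omega_1},\dots,a_{\omega_{t+1}}$, and set $\mathbf r_{t+1}=\mathbf y-f_{t+1}$

6: **end for**

7: let $\hat k\in\{0,\dots,m\}$ minimize the mean squared validation error of $f_t^B$ plus $B^2t/m$

**Output:** $\hat f=f^B_{\hat k}$

---

With training centres, line 3 is one product of the kernel matrix with the residual, so a step costs $O(m^2)$, as in KMP. Each drawn function correlates with the residual and hence lies outside the current span. No further step is therefore possible after $m$ steps, and we put $f_t=f_m$ for $t>m$.

*Definition 3 (Volume numbers):* For $\boldsymbol\omega=(\omega_1,\dots,\omega_t)$ let
$$D(\boldsymbol\omega)=\big(\det[\langle a_{\omega_i},a_{\omega_j}\rangle_m]_{i,j\le t}\big)^{1/2},\qquad v_t=\frac1{\sqrt t}\Big(\int D^q\,d\mu^t\Big)^{1/(qt)}.$$

These quantities do not involve the outputs. In the next two results the data are fixed and arbitrary. We also fix $g$, put $R=\|g\|_p$, and define $\Delta_t$ as in (3).

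*Claim 2:* On the set of sequences $\boldsymbol\omega$ of length $t\ge1$ with $\Delta_{t-1}>0$, the density of the first $t$ draws with respect to $\mu^t$ is at most
$$D(\boldsymbol\omega)^q\Big(\frac{4R^2\Sigma_t}{t}\Big)^{qt/2},\qquad\text{where }\ \Sigma_t=\sum_{i=0}^{t-1}\frac{\Delta_i-\Delta_{i+1}}{\Delta_i^2}.\tag{5}$$
If also $\Delta_t>0$, then $\Sigma_t\le1/\Delta_t$.

*Proof:* The $\Delta_i$ are nonincreasing, so (3) gives $\|c_i\|_q\ge\Delta_i/(2R)>0$ for $i<t$. In particular all $t$ draws take place. Let $d_{i+1}$ be the distance from $a_{\omega_{i+1}}$ to the span of its predecessors. The least squares update gives
$$c_i(\omega_{i+1})^2=d_{i+1}^2(\Delta_i-\Delta_{i+1}),$$
and Gram–Schmidt orthogonalization gives $d_1\cdots d_t=D(\boldsymbol\omega)$. The density is therefore
$$\prod_{i<t}\frac{|c_i(\omega_{i+1})|^q}{\|c_i\|_q^q}\le D(\boldsymbol\omega)^q\prod_{i<t}\Big(\frac{4R^2(\Delta_i-\Delta_{i+1})}{\Delta_i^2}\Big)^{q/2}.$$
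The inequality of arithmetic and geometric means gives (5). If $\Delta_t>0$, the $i$th term of $\Sigma_t$ is at most $1/\Delta_{i+1}-1/\Delta_i$, and these bounds telescope. ∎

*Theorem 2:* For all data, all $g\in L^p(\mu)$, $k\ge1$ and $\eta>0$,
$$\Pr\big\{\|\mathbf r_k\|_m^2>\|\mathbf y-Ag\|_m^2+\eta\big\}\le\Big(\frac{2\|g\|_p\,v_k}{\sqrt\eta}\Big)^{qk}.$$

*Proof:* On this event $\Sigma_k\le1/\eta$. Integrate (5). ∎

For generalization we need the same quantities on the pool. Define $\bar D$ and $\bar v_t$ as in Definition 3, using the empirical inner product of all $2m$ inputs and a measure $\bar\mu$. For fixed centres $\bar\mu=\mu$. For training centres $\bar\mu$ is the empirical measure of the pool. Each Gram matrix is at most twice its pooled version in the semidefinite order, and $\mu\le2\bar\mu$. Hence
$$D^q\,d\mu^t\le3^{qt}\,\bar D^q\,d\bar\mu^t,\qquad v_t\le3\bar v_t.\tag{6}$$

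*Theorem 3:* Use training centres or fixed centres. Let $\lambda>0$ and an integer $k\ge\ln m$ be such that, with probability at least $1-1/m$,
$$\bar v_t\le\lambda e^{k/t}\qquad(1\le t\le k).\tag{7}$$
Then Algorithm 1, which uses neither $\lambda$ nor $k$, satisfies
$$\mathbb E\|\hat f-f^*\|_P^2+\frac{B^2\,\mathbb E\hat k}{m}\le C\Big[\mathbb E\mathcal K_\lambda(f^*)+(\sigma^2+B^2)\frac{qk}{m}\Big].$$

*Proof:* Let $g$ attain $\mathcal K_\lambda(f^*)$, and put
$$\eta=\beta^2+(200\lambda R)^2+\frac{2\sigma^2qk}{m},\qquad\tau=\inf\{t\ge0:\Delta_t\le\eta\}.$$
Let $\mathcal G$ be the event (7), which depends only on the pool. On $\mathcal G$, Theorem 2 and (6) bound the conditional probability of $\tau>k$ by $(6e/200)^{qk}\le1/m$. So the event $\mathcal E=\mathcal G\cap\{\tau\le k\}$ has probability at least $1-2/m$.

Consider a sequence with $\tau=t$, where $1\le t\le k$. The first $t-1$ terms of $\Sigma_t$ sum to at most $1/\eta$. The last is at most $1/\eta+(-\Delta_t)_+/\eta^2$. By Lemma 2, $-\Delta_t\le2\eta+2N^2$. Thus
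$$\Sigma_t\le\frac4\eta\Big(1+\frac{N^2}{2\eta}\Big),\qquad\Big(1+\frac{N^2}{2\eta}\Big)^{qt/2}\le\exp\Big(\frac{qkN^2}{4\eta}\Big)\le e^U.$$
By (5) and (6), the law of the first $t$ draws, given the data and restricted to $\tau=t$, is at most $e^U\pi_t$, where
$$d\pi_t=(16\lambda\sqrt t)^{-qt}\,\bar D^q\,d\bar\mu^t.$$
The same holds for $t=0$, with $\pi_0$ the unit mass on the empty sequence.

The measures $\pi_t$ serve as priors, because they depend only on the pool. On $\mathcal G$ their masses are at most $16^{-t}e^{qk}$. Let $U_\tau$ and $W_\tau$ be the values of $U$ and $W$ at $(\omega_1,\dots,\omega_\tau)$. By Fubini's theorem and (2),
$$\mathbb E\big[e^{U_\tau+W_\tau}\mathbb 1_{\mathcal E}\big]\le\sum_{t=0}^k\mathbb E\Big[\mathbb 1_{\mathcal G}\int\mathbb E[e^{2U+W}\mid\text{pool}]\,d\pi_t\Big]\le22e^{qk}\sum_{t\ge0}\Big(\frac{15.4}{16}\Big)^t\le600e^{qk}.$$
Jensen's inequality now gives
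$$\mathbb E[(U_\tau+W_\tau)\mathbb 1_{\mathcal E}]\le\ln(1+600e^{qk})\le qk+7.$$

The function $f^B_{\min(\tau,k)}$ does not depend on the ghost sample, so its expected risk equals its expected ghost error. On $\mathcal E$ we bound that error by (1), using $\beta^2+(\Delta_\tau)_+\le2\eta$. Elsewhere we bound it by $4B^2$. Hence
$$\mathbb E\min_{t\le k}\|f_t^B-f^*\|_P^2\le C\Big[\mathbb E\eta+(\sigma^2+B^2)\frac{qk}m\Big].$$
Finally $\eta\le C\mathcal K_\lambda(f^*)+2\sigma^2qk/m$, and the validation inequality (10) of Appendix B completes the proof. ∎

*Corollary 1:* Run Algorithm 1 with a standard kernel, training centres and $q=2$. Let $\Gamma(\lambda)=\sum_j\ln(1+s_j/\lambda)$. For every input distribution,
$$\mathbb E\|\hat f-f^*\|_P^2+\frac{B^2\,\mathbb E\hat k}m\le C\inf_{\lambda>0}\Big[\mathcal A(\lambda)+(\sigma^2+B^2)\frac{\Gamma(\lambda)+\ln m}{m}\Big].$$
In particular, for every $0<\theta\le1$ and $b>1$, uniformly over $\mathcal P(\theta,b)$,
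$$\mathbb E\|\hat f-f^*\|_P^2=O\big(m^{-2\theta b/(2\theta b+1)}\big),\qquad\mathbb E\hat k=O\big(m^{1/(2\theta b+1)}\big).$$
Both orders are optimal in the sense of Claim 1.

*Proof:* Let $\mathbf M$ be the kernel matrix of the pool divided by $2m$. Write $E_t$ for the $t$th elementary symmetric function of the eigenvalues of an operator. Summing principal minors gives $\int\bar D^2d\bar\mu^t=t!\,E_t(\mathbf M^2)$. Since $t!\le t^t$ and $E_t(\mathbf M^2)\le E_t(\mathbf M)^2$,
$$(\bar v_t/\lambda)^t\le E_t(\mathbf M/\lambda)\le\det(\mathbf I+\mathbf M/\lambda).$$
Fredholm's formula states that $\mathbb E\det[\kappa(x_i,x_j)]_{i,j\le t}=t!\,E_t(T)$. It implies $\mathbb EE_t(\mathbf M)\le E_t(T)$, and so
$$\mathbb E\det(\mathbf I+\mathbf M/\lambda)\le e^{\Gamma(\lambda)}.$$
By Markov's inequality, (7) holds with probability at least $1-1/m$ for $k=\lceil\Gamma(\lambda)+\ln m\rceil$. Theorem 3 and Lemma 3 give the first statement.

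On $\mathcal P(\theta,b)$ we have $\Gamma(\lambda)\le\lambda^{-1/b}\int_0^\infty\ln(1+u^{-b})\,du$. Take $\lambda=m^{-b/(2\theta b+1)}$, which is at least $1/m$ when $\theta>1/2$, and use the second part of Lemma 3. ∎

## IV. EXTENSIONS: COEFFICIENTS IN $L^p$

We now consider the class
$$\mathcal F_p=\{Ag:\|g\|_p\le1\}.$$
The kernel need not be symmetric or positive semidefinite. For $p\ne2$ the volume numbers are no longer functions of eigenvalues, so we compare them with entropy.

*Definition 4 (Entropy numbers):* For a probability measure $Q$ on $\mathcal X$, let $\varepsilon_k(Q)$ be the infimum of the radii for which $2^k$ balls of $L^2(Q)$ cover $\mathcal F_p$. Put
$$\tilde\varepsilon_k(Q)=\sum_{j\ge0}2^{j/2}\varepsilon_{2^jk}(Q).$$

If $\varepsilon_k=O(k^{-\alpha})$ with $\alpha>1/2$, then $\tilde\varepsilon_k=O(k^{-\alpha})$ as well.

*Theorem 4:* Let $1<p\le\infty$, let $Q$ be finitely supported, and compute the volume numbers in $L^2(Q)$. Then
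$$v_t\le Ce^{k/t}\,\tilde\varepsilon_k(Q)\qquad(1\le t\le k).$$
Consequently, if $Q$ is the empirical measure of the training inputs, then for every $\mathbf y$, with probability at least $1-2^{-qk}$,
$$\|\mathbf r_k\|_m^2\le\inf_g\left\{\|\mathbf y-Ag\|_m^2+C\,\tilde\varepsilon_k(Q)^2\|g\|_p^2\right\}.$$
The constants do not depend on $p$, the kernel or $\mu$.

*Proof:* For $Z\subset\mathbb R^t$ let $\operatorname{vrad}Z$ be the radius of the Euclidean ball with the same volume as $Z$.

*Step 1: dictionaries in dimension $t$.* Let $b_\omega\in\mathbb R^t$ be bounded, and put
$$J=\int|\det(b_{\omega_1},\dots,b_{\omega_t})|^q\,d\mu^t,\qquad Z=\Big\{\int g(\omega)b_\omega\,d\mu:\|g\|_p\le1\Big\}.$$
We show that
$$t^{-1/2}J^{1/(qt)}\le3\operatorname{vrad}Z.\tag{8}$$
We may assume $J>0$. A linear map $L$ multiplies both sides by $|\det L|^{1/t}$, so we may use Lewis's position [20]. That is, we maximize $|\det L|$ subject to $\int|Lb_\omega|^qd\mu\le1$ and replace $b_\omega$ by $Lb_\omega$. Then $d\nu=|b_\omega|^qd\mu$ is a probability measure. With $u_\omega=b_\omega/|b_\omega|$, the first order condition reads $\int u_\omega u_\omega'\,d\nu=\mathbf I/t$.

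Write $\det\mathbf u$ for $\det(u_{\omega_1},\dots,u_{\omega_t})$. Hadamard's inequality gives $|\det\mathbf u|\le1$, so $J=\int|\det\mathbf u|^qd\nu^t\le1$.

The support function of the compact convex set $Z$ is
$$z\mapsto\Big(\int|z'u_\omega|^qd\nu\Big)^{1/q}\ge\int|z'u_\omega|\,d\nu.$$
The right side is the support function of a zonoid, whose volume is $\frac{2^t}{t!}\int|\det\mathbf u|\,d\nu^t$ [21, Sec. 5.3]. By the Cauchy–Binet formula,
$$\operatorname{vol}Z\ge\frac{2^t}{t!}\int(\det\mathbf u)^2\,d\nu^t=2^t\det(\mathbf I/t)=(2/t)^t.$$
The unit ball has volume at most $(2\pi e/t)^{t/2}$. Hence $\operatorname{vrad}Z\ge1/(3\sqrt t)$, which proves (8).

*Step 2: reduction to dimension $t$.* We may assume $v_t>0$. Let $G:L^2(Q)\to\mathbb R^t$ have independent $N(0,1/t)$ entries in an orthonormal basis. Take $b_\omega=Ga_\omega$, so that $Z=G\mathcal F_p$.

For a fixed tuple, $\det(b_{\omega_1},\dots,b_{\omega_t})^2$ is distributed as $D(\boldsymbol\omega)^2\prod_{i\le t}(\chi_i^2/t)$. By concavity of the logarithm, $\mathbb E\ln(\chi_i^2/i)\ge\mathbb E\ln\chi_1^2>-2$. Since $t!\ge(t/e)^t$,
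$$\mathbb E\ln|\det(b_{\omega_1},\dots,b_{\omega_t})|\ge\ln D(\boldsymbol\omega)-3t/2.$$
Jensen's inequality for the probability measure proportional to $D^qd\mu^t$ gives
$$\mathbb E\ln J\ge\ln\int D^qd\mu^t-3qt/2.$$
Applying Jensen's inequality again, and then (8), we obtain
$$v_t\le e^{3/2}\,\mathbb E\big[t^{-1/2}J^{1/(qt)}\big]\le3e^{3/2}\,\mathbb E\operatorname{vrad}(G\mathcal F_p).\tag{9}$$

*Step 3: covering.* Let $\mathcal U$ be the set of elements of $2\mathcal F_p$ with norm at most $2\varepsilon_k$. As $\mathcal F_p$ is convex and symmetric, $2^k$ translates of $\mathcal U$ cover it. Therefore
$$\operatorname{vrad}(G\mathcal F_p)\le2^{k/t}\sup_{u\in\mathcal U}|Gu|.$$
We use two standard inequalities [22] for a set $\mathcal U$ of radius $\rho$, Gaussian width $w(\mathcal U)$ and entropy numbers $\varepsilon_n(\mathcal U)$. Chevet's inequality gives $\mathbb E\sup_{\mathcal U}|Gu|\le C(\rho+w(\mathcal U)/\sqrt t)$. Dudley's inequality gives $w(\mathcal U)\le C(\rho+\sum_{n\ge1}\varepsilon_n(\mathcal U)/\sqrt n)$.

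Here $\rho\le2\varepsilon_k$ and $\varepsilon_n(\mathcal U)\le2\varepsilon_{\max(n,k)}$, so $w(\mathcal U)\le C\sqrt k\,\tilde\varepsilon_k$. With (9) this yields
$$v_t\le C\,2^{k/t}\sqrt{k/t}\;\tilde\varepsilon_k\le Ce^{k/t}\tilde\varepsilon_k.$$
The last statement of the theorem follows by taking $t=k$ and applying Theorem 2 to a minimizing $g$. ∎

*Corollary 2:* Run Algorithm 1 with fixed centres, $|\kappa|\le1$, and the power $q$ conjugate to $p\in(1,\infty]$. Let $\tilde\varepsilon_k=\sup_Q\tilde\varepsilon_k(Q)$, the supremum being over finitely supported $Q$. Then
$$\mathbb E\|\hat f-f^*\|_P^2+\frac{B^2\,\mathbb E\hat k}m\le C\inf_{k\ge\ln m,\ g}\Big[\|f^*-Ag\|_P^2+\tilde\varepsilon_k^{\,2}\|g\|_p^2+(\sigma^2+B^2)\frac{qk}m\Big].$$
If $\sup_Q\varepsilon_k(Q)=O(k^{-\alpha})$ with $\alpha>1/2$, then with $B=1$, uniformly over $P$ and $f^*\in\mathcal F_p$,
$$\mathbb E\|\hat f-f^*\|_P^2=O\big(m^{-2\alpha/(2\alpha+1)}\big),\qquad\mathbb E\hat k=O\big(m^{1/(2\alpha+1)}\big).$$

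*Proof:* Theorem 4, applied to the pool, shows that (7) always holds for $\lambda>C\tilde\varepsilon_k$. With fixed centres, $\mathbb E\mathcal K_\lambda(f^*)\le\|f^*-Ag\|_P^2+\lambda^2\|g\|_p^2$ for each $g$. Apply Theorem 3. For the second statement take $k$ of order $m^{1/(2\alpha+1)}$. ∎

Yang and Barron [23] showed that, under Gaussian noise, a uniformly bounded class with $L^2(P)$ entropy numbers of order $k^{-\alpha}$ has minimax risk of order $m^{-2\alpha/(2\alpha+1)}$. The rate in Corollary 2 is therefore minimax whenever $\varepsilon_k(P)$ has the same order as the uniform bound.

As an example, let $\kappa(x,\omega)=\min(x,\omega)$ on $[0,1]$, with $P$ and $\mu$ uniform. Then
$$\mathcal F_p=\{f:f(0)=f'(1)=0,\ \|f''\|_p\le1\}.$$
Its entropy numbers have order $k^{-2}$ in both $L^2$ and the supremum norm [24]. So Algorithm 1 attains the minimax rate $m^{-4/5}$ for every $p>1$. For $p<2$, such Sobolev balls are the classical examples on which estimators linear in the outputs are polynomially slower than minimax; see [25] for the white noise model. Ridge regression and Nyström regression, with parameters and centres that ignore the outputs, are linear in this sense.

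The exponent $p$ need not be fixed in advance. If the algorithm is run with each of at most $m$ powers and all iterates are validated together, only the constant in (10) changes. The bound then holds for all these powers at once.

## V. CONCLUSION

Sparsity and clipping are enough regularization to reach minimax rates in kernel regression, provided the basis is selected well. The maximization step of KMP loses a polynomial factor on every class $\mathcal P(\theta,b)$. Sampling removes this loss, and it replaces the factor $\ln m$ in the cost of selection by the sampling power $q$. This gives a PAC-Bayesian improvement of the kind proposed in [1], for the squared loss and the modified selection rule.

Some restrictions remain. The kernels in Theorem 1 are constructed for the purpose and depend on $m$, so the theorem does not exclude good behaviour of KMP for a particular kernel. Our rates for $p\ne2$ use fixed centres and uniform entropy, and a continuous $\mu$ requires a way to sample in line 4. Theorem 3 also covers training centres for these $p$, and it would be useful to know when its approximation term has the optimal order.

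## APPENDIX

### A. Proof of Lemma 1

The choice $h=0$ gives $W\ge0$. If $m<4d$, then $W\le m/10<d$ and we are done. Otherwise split the positions $1,\dots,m$ into $4d$ blocks of size at most $m/(2d)$. Let $\mathcal J$ be the family of unions of $d$ blocks. Then $|\mathcal J|\le\binom{4d}d\le(4e)^d$, and each $J\in\mathcal J$ has at most $m/2$ positions.

Parametrize $V$ so that $h(x_i)=v'z_i$ with $v,z_i\in\mathbb R^d$. For $\gamma>0$ put
$$\mathbf M_J=\gamma\mathbf I+\sum_{i\in J}z_iz_i',\qquad\mathbf M=\mathbf M_{\{1,\dots,m\}},\qquad L(v)=\sum_{i>m}\big(1-e^{-(v'z_i)^2}\big),$$
$$I=\pi^{-d/2}\int_{\mathbb R^d}\exp\big(L(v)/3-v'\mathbf Mv\big)\,dv.$$

Fix $J\in\mathcal J$ and condition on the points in its positions. Let $L_J(v)\ge L(v)$ be the sum of $1-e^{-(v'z_i)^2}$ over all $i\le2m$ outside $J$. It is now fixed. The other $n=m-|J|\ge m/2$ training points are drawn without replacement from the $n+m$ remaining points. Maclaurin's inequality gives
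$$\mathbb E\prod_{i\le m,\ i\notin J}e^{-(v'z_i)^2}\le\Big(1-\frac{L_J(v)}{n+m}\Big)^n\le e^{-L_J(v)/3}.$$
Integrating over $v$ shows that $\mathbb E[I\sqrt{\det\mathbf M_J}]\le1$.

Every set of at most $d$ training positions lies in some $J\in\mathcal J$. The Cauchy–Binet formula therefore gives $\det\mathbf M\le\sum_J\det\mathbf M_J$. Hence
$$\mathbb E\big[I\sqrt{\det\mathbf M}\big]\le\sum_J\mathbb E\big[I\sqrt{\det\mathbf M_J}\big]\le(4e)^d.$$

Now fix the order of the points and any $v$, and let $u\sim N(0,\mathbf M^{-1}/2)$. By symmetry, $|(v+u)'z_i|\ge|v'z_i|$ with probability at least $1/2$, so $\mathbb E_uL(v+u)\ge L(v)/2$. Translating the integral and applying Jensen's inequality,
$$I\sqrt{\det\mathbf M}=\mathbb E_u\exp\big(L(v+u)/3-2u'\mathbf Mv-v'\mathbf Mv\big)\ge\exp\big(L(v)/6-v'\mathbf Mv\big).$$
Finally, $(1-e^{-s})/6\ge\min(s,1)/10$ for $s\ge0$. Take the supremum over $v$, take expectations, and let $\gamma\downarrow0$ by monotone convergence. ∎

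### B. Validation

We include the standard argument. Given the training sample and the draws, line 7 of Algorithm 1 satisfies
$$\mathbb E\Big[\frac14\|\hat f-f^*\|_P^2+\frac{B^2\hat k}m\Big]\le\min_t\Big[\|f_t^B-f^*\|_P^2+\frac{B^2t}m\Big]+\frac{4(\sigma^2+B^2)\ln(m+1)}m.\tag{10}$$

*Proof:* Put $h_t=f_t^B-f^*$ and $s=1/(4\sigma^2+4B^2)$. The excess loss on a validation example is $Z_t=h_t(x)^2-2\xi h_t(x)$, with mean $\|h_t\|_P^2$. The noise condition and $|h_t|\le2B$ give
$$\mathbb Ee^{-sZ_t}\le\mathbb Ee^{-sh_t(x)^2/2}\le e^{-s\|h_t\|_P^2/4}.$$
If $\bar Z_t$ is the validation average, it follows that
$$\mathbb E\max_t\big(\tfrac14\|h_t\|_P^2-\bar Z_t\big)\le\frac{\ln(m+1)}{sm}.$$
Since $\hat k$ minimizes $\bar Z_t+B^2t/m$, this proves (10). ∎
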